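# The number of moments needed to improve tensor sliced inverse regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor sliced inverse regression (tensor SIR) replaces the covariance matrix of a predictor with $u$ entries by one small matrix per mode. We ask whether another short list of moments would do better. The competitors are all differentiable, Fisher consistent functions of the slice means and $r$ further sample averages of arbitrary functions. We take a standard normal predictor, finitely many slices, fixed ranks and a fixed regular link, and measure risk by asymptotic variance averaged over the true subspace. We find the order of the best possible gain for every $r$ from the size of a mode covariance matrix to $u^2$. As the dimensions grow, tensor SIR is first-order optimal in this range if and only if $r=o(u^2)$. For $p\times\cdots\times p$ predictors and $p^2\ll r\ll p^3$ we find the exact second-order constant. Tensor SIR attains it precisely when the mode covariance is the same in every slice. If consistency is also required for all normal predictors with covariance near the identity, the risk is at least of order $u^2/r$. This order is attained once $r/u$ exceeds a constant multiple of the largest mode dimension.

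*AMS subject classifications:* 62B05, 62F12, 62H12

*Keywords:* Central tensor subspace; Information bound; Method of moments; Sliced inverse regression; Tensor data

## 1. Introduction

Sliced inverse regression (SIR), due to Li [13], estimates a sufficient reduction of a predictor from its means within slices of the response and its covariance matrix. For a tensor predictor $\mathcal X\in\mathbb R^{p_1\times\cdots\times p_m}$ with $u=p_1\cdots p_m$ entries, these two summaries have very different sizes. The slice means take on the order of $u$ numbers, and the covariance matrix on the order of $u^2$.

Dimension folding SIR, introduced by Li et al. [12], uses the whole covariance matrix. Ding and Cook [3] proposed tensor SIR, which uses only the $p_k\times p_k$ covariance matrix of each mode. Its justification is a linearity condition imposed mode by mode, which also appears in Kim's thesis [11]. This economy raises two questions. Could a better choice of a few moments give a more accurate estimator? Could it remove the need for the tensor linearity condition?

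In this paper we answer both questions for standard normal predictors and a sliced response, under the assumptions of Section 2.2. An estimator may use the slice means and the averages of any $r$ measurable functions chosen before seeing the data. Consider the subspace of the first mode, and let $\Lambda$ be its SIR kernel in reduced coordinates. For $p_1^2\le r\le u^2$, the smallest asymptotic risk lies below $\operatorname{tr}\Lambda^{-1}$ by an amount of exact order

$$
w(r)=\max_{J\ni1}w_J(r),\qquad w_J(r)=\frac1u\min\Big(p_J,\frac r{p_J}\Big),\qquad p_J=\prod_{k\in J}p_k, \tag{1}
$$

where $J$ ranges over sets of modes. Since $w(r)\le\sqrt r/u$, improving on tensor SIR by a fixed percentage takes as many moments, in order, as the full covariance matrix. Near the budget that tensor SIR actually uses, we also obtain the sharp constant in the gain. Finally, an estimator that remains consistent under arbitrary small changes of the covariance has risk at least of order $u^2/r$. In this sense the tensor linearity condition cannot simply be dropped from a method that uses few moments.

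Section 2 reviews tensor SIR and defines the competing estimators. Section 3 constructs three estimators, and Section 4 gives the lower bounds that match them. Section 5 relates the results to earlier work, and Section 6 discusses their scope. All proofs are in the Appendix.

## 2. Moment estimators

Let $m\ge2$ and $\mathcal M=\{1,\dots,m\}$. We write $x=\operatorname{vec}(\mathcal X)$, $\mathbf X_{(k)}$ for the $k$-th unfolding, and $P_G$ for the projection onto $\operatorname{Span}(G)$. The response takes values in $\{1,\dots,H\}$, either because it is categorical or because it has been sliced at fixed points. The slice probabilities, sample proportions and sample means are $\pi_y$, $\hat\pi_y$ and $\bar x_y$. Sample averages are denoted by $\mathrm E_n$.

### 2.1. A review of tensor SIR

The central tensor subspace is the smallest space $\operatorname{Span}(B_m\otimes\cdots\otimes B_1)$, with $B_k\in\mathbb R^{p_k\times d_k}$, such that $Y$ depends on $\mathcal X$ only through

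$$
T=\mathcal X\times_1B_1^T\cdots\times_mB_m^T .
$$

For a centered predictor, the tensor linearity condition states that

$$
\mathrm E(\mathbf X_{(k)}\mid B_k^T\mathbf X_{(k)})=A_kB_k^T\mathbf X_{(k)},\qquad k\in\mathcal M, \tag{2}
$$

for some matrices $A_k$. Let $\Omega_k=\mathrm E(\mathbf X_{(k)}\mathbf X_{(k)}^T)$, and let $\Gamma_k$ be a basis of $\operatorname{Span}(\Omega_kB_k)$. Under (2), $\operatorname{Span}(A_k)=\operatorname{Span}(\Gamma_k)$ and the slice means lie in $\operatorname{Span}(\Gamma_m\otimes\cdots\otimes\Gamma_1)$ [3]. Let the semi-orthogonal matrices $\hat\Gamma_k\in\mathbb R^{p_k\times d_k}$ minimize

$$
\sum_y\hat\pi_y\|\bar x_y-(P_{G_m}\otimes\cdots\otimes P_{G_1})\bar x_y\|^2 \tag{3}
$$

over $G_1,\dots,G_m$. Tensor SIR estimates $\operatorname{Span}(B_k)$ by $\operatorname{Span}(\hat\Omega_k^{-1}\hat\Gamma_k)$.

The modes can be relabeled, so we study the first one. Put

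$$
\mathbf X=\mathbf X_{(1)},\quad p=p_1,\quad q=u/p,\quad d=d_1,\quad d_*=d_2\cdots d_m,\quad B_*=B_m\otimes\cdots\otimes B_2 .
$$

We identify $T$ with its unfolding $B_1^T\mathbf XB_*\in\mathbb R^{d\times d_*}$.

### 2.2. The model and the risk

Assume $1\le d_k<p_k$. For semi-orthogonal $B=(B_1,\dots,B_m)$, let $\mathbb P_B$ be the law

$$
x\sim N(0,I_u),\qquad \Pr(Y=y\mid\mathcal X)=f_y(T), \tag{4}
$$

with expectation $\mathrm E_B$. It satisfies (2). Define $M_y=\mathrm E(T\mid Y=y)$ and $\Lambda=\mathrm E(M_YM_Y^T)$. The following assumptions hold throughout.

**Assumption 1.** Each $f_y$ is positive and continuously differentiable, and the $d\times d_*$ matrix $S=\nabla\log f_Y(T)$ has a finite fourth moment.

**Assumption 2.** For every $k\in\mathcal M$, the matrix $\mathrm E(M_{Y(k)}M_{Y(k)}^T)$ formed from the $k$-th unfolding of $M_Y$ is positive definite.

Assumption 1 covers logistic, probit and sliced normal linear regression. Assumption 2 says that the slice means reveal every mode subspace. The positive constants $c$ and $C$ depend only on $m$, the $d_k$, $H$ and the link $f$. They do not depend on the $p_k$ or on $r$.

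We also need a slightly larger model. Let $\mathcal F_\delta$ consist of the laws (4) with $N(0,I_u)$ replaced by $N(0,\Sigma)$, where $\|\Sigma-I\|\le\delta$ and $\|B_k^TB_k-I\|\le\delta$. Thus $\mathcal F_0=\{\mathbb P_B\}$. For small $\delta>0$ these laws satisfy the ordinary linearity condition on $x$, but in general not (2).

**Definition 1.** Let the vector $\psi(\mathcal X,Y)$ consist of the functions $1\{Y=y\}$ and $1\{Y=y\}x$, $y\le H$, and at most $r$ further real measurable functions. Let $\Phi$ be a Borel map into the symmetric $p\times p$ matrices. Then $\hat P=\Phi(\mathrm E_n\psi)$ is an *$r$-moment estimator* for $\mathcal F_\delta$ if

1. $\mathrm E\|\psi\|^2$ is bounded over $\mathcal F_\delta$;
2. for every law in $\mathcal F_\delta$, $\Phi$ is differentiable at $\mathrm E\psi$ and $\Phi(\mathrm E\psi)=P_{B_1}$.

Both $\psi$ and $\Phi$ may depend on the link and on the dimensions. The influence function is $\Psi=D\Phi(\mathrm E\psi)[\psi-\mathrm E\psi]$, and we define the risk by

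$$
R(\hat P)=\frac1{p-d}\int\mathrm E_B\|B_1^T\Psi(I-P_{B_1})\|_F^2\,dB, \tag{5}
$$

where the $B_k$ are independent and uniform. If $\hat P$ is a projection, (5) is the average over $B$ of the mean of the limit law of $n\|\hat P-P_{B_1}\|_F^2/\{2(p-d)\}$. A lower bound on (5) therefore also bounds the worst case over $B$.

Let $\mathcal R(r)$ be the infimum of (5) over $r$-moment estimators for $\mathcal F_0$. Let $\mathcal R^+(r)$ be the infimum over those that are $r$-moment estimators for $\mathcal F_\delta$ for some $\delta>0$. Both risks are evaluated at $\Sigma=I$.

## 3. Three extensions of tensor SIR

None of the following estimators uses the link.

### 3.1. Richer covariance matrices

Fix a linear space $\mathcal A$ of symmetric $q\times q$ matrices that contains $I_q$. Record $\mathrm E_n(\mathbf XA\mathbf X^T)$ for $A$ in a basis of $\mathcal A$, which takes at most $p^2\dim\mathcal A$ moments. Let $\Pi_{\mathcal A}$ be the Frobenius projection onto $\mathcal A$, and estimate $\operatorname{Span}(B_1)$ by

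$$
\operatorname{Span}\big[\{\mathrm E_n(\mathbf X\hat A\mathbf X^T)\}^{-1}\hat\Gamma_1\big],\qquad \hat A=\Pi_{\mathcal A}(P_{\hat\Gamma_m}\otimes\cdots\otimes P_{\hat\Gamma_2}). \tag{6}
$$

Tensor SIR is the case $\mathcal A=\operatorname{Span}(I_q)$.

**Proposition 1.** *The estimator (6) has risk*

$$
\operatorname{tr}\Lambda^{-1}-\frac d{d_*^2}\int\|\Pi_{\mathcal A}P_{B_*}\|_F^2\,dB .
$$

*In particular, tensor SIR has risk $R_{\rm SIR}=\operatorname{tr}\Lambda^{-1}-d/q$.*

### 3.2. A slicewise correction

Define

$$
D_y=d_*I_d-\mathrm E\{(T-M_y)(T-M_y)^T\mid Y=y\}.
$$

Then $\mathrm ED_Y=\Lambda$, and the centered mode covariance of $\mathbf X$ within slice $y$ is $V_y=qI_p-B_1D_yB_1^T$. Put

$$
\kappa=\mathrm E\|\Lambda^{-1}D_Y\|_F^2=d+\mathrm E\|\Lambda^{-1}(D_Y-\Lambda)\|_F^2 . \tag{7}
$$

Let $\hat V_y$ be the sample version of $V_y$, and set

$$
\hat D_y=qI_d-\hat\Gamma_1^T\hat V_y\hat\Gamma_1,\qquad \hat\Lambda=\sum_y\hat\pi_y\hat\Gamma_1^T\bar{\mathbf X}_y\bar{\mathbf X}_y^T\hat\Gamma_1 .
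$$

We replace the tensor SIR basis $\tilde B=q\hat\Omega_1^{-1}\hat\Gamma_1$ by

$$
\tilde B-\frac1q(I-P_{\hat\Gamma_1})\sum_y\hat\pi_y\hat V_y\tilde B\,(\hat D_y\hat\Lambda^{-1}-I_d). \tag{8}
$$

This takes at most $Hp^2$ moments.

**Proposition 2.** *The span of (8) has risk $\operatorname{tr}\Lambda^{-1}-\kappa/q+O(q^{-2})$.*

The estimators (6) and (8) remain Fisher consistent outside the normal model. It suffices that (2) holds, that the slice means reveal each $\Gamma_k$, and that the population matrices being inverted are nonsingular.

### 3.3. Sketched dimension folding

Fix an $N\times u$ matrix $\Xi$ and record the $Nu$ entries of $\Xi\hat\Sigma$, where $\hat\Sigma=\mathrm E_n(xx^T)$. Minimize

$$
\sum_y\hat\pi_y\|\Xi\bar x_y-\Xi\hat\Sigma\theta_y\|^2 \tag{9}
$$

over $G_k\in\mathbb R^{p_k\times d_k}$ and $\theta_1,\dots,\theta_H\in\operatorname{Span}(G_m\otimes\cdots\otimes G_1)$. The estimate is $\operatorname{Span}(G_1)$. This is a compressed version of the least squares approach of [12].

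**Proposition 3.** *If $Cu\max_kp_k\le r\le u^2$, then $\Xi$ can be chosen so that (9) defines an $r$-moment estimator for some $\mathcal F_\delta$, $\delta>0$, with risk at most $Cu^2/r$.*

## 4. Large sample lower bounds

The lower bounds rest on one lemma, which limits how much of a score can lie in the span of $\psi$.

Let $\omega=(U_1,\dots,U_m)$, where the $U_k=(B_k,v_k)$ are independent uniform $p_k\times(d_k+1)$ semi-orthogonal matrices. Write $U=U_m\otimes\cdots\otimes U_1$. The entries of $T$ are among those of $U^Tx$. For a function $F$ that does not depend on the $p_k$, put $F_\omega=F(U^Tx,Y)$. Let $L=f_Y(T)/\pi_Y$, and let $\Pi_B$ be the projection in $L^2(\mathbb P_B)$ onto the span of the coordinates of $\psi$.

The space of $u\times u$ matrices is the orthogonal sum of spaces $\mathcal E_J$, $J\subseteq\mathcal M$. Here $\mathcal E_J$ is spanned by the Kronecker products whose $k$-th factor is traceless for $k\in J$ and is the identity for $k\notin J$.

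**Lemma 1.** *Let $\mathrm E_BF_\omega^4<\infty$, and let $\mathcal J$ be a family of subsets of $\mathcal M$. Suppose that, for each $y$, the Hermite expansion of $LF$ has no terms of degree zero or one. Suppose that its term of degree two is $x^TA_yx-\operatorname{tr}A_y$, where $A_y=UA_y^0U^T$ for a fixed matrix $A_y^0$, and $A_y\in\bigoplus_{J\in\mathcal J}\mathcal E_J$ for all $\omega$. Then, for every $\psi$ in Definition 1 with $1\le r\le u^2$,*

$$
\mathrm E_\omega\mathrm E_B(\Pi_BF_\omega)^2\le C\Big\{\frac r{u^2}+\sum_{J\in\mathcal J}w_J(r)\Big\},
$$

*where $C$ may also depend on $F$.*

Our first theorem gives the order of the best gain at each budget.

**Theorem 1.** *Under Assumptions 1 and 2, for $p^2\le r\le u^2$,*

$$
\operatorname{tr}\Lambda^{-1}-Cw(r)\le\mathcal R(r)\le\operatorname{tr}\Lambda^{-1}-cw(r).
$$

*The upper bound is attained by an estimator of the form (6). If $q\to\infty$, then $\mathcal R(r)/R_{\rm SIR}\to1$ if and only if $r/u^2\to0$.*

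When all $p_k=p$, we have for $s=1,\dots,m-1$

$$
w(r)=\begin{cases}p^{s-m},&p^{2s}\le r\le p^{2s+1},\\ r\,p^{-s-m-1},&p^{2s+1}\le r\le p^{2s+2}.\end{cases}
$$

Thus the joint covariance of $s$ modes gives a gain of the best order for its size. No choice of moments gives a gain of larger order until the budget has grown by a further factor $p$. Tensor SIR lies on the first of these plateaus, where we can find the constant.

**Theorem 2.** *Let $p_0=\min_{k\ge2}p_k$. Under Assumptions 1 and 2, for $Hp^2\le r\le p^2p_0$,*

$$
\Big|\mathcal R(r)-\operatorname{tr}\Lambda^{-1}+\frac\kappa q\Big|\le\frac Cq\Big(\frac r{p^2p_0}\Big)^{1/2}.
$$

For $Hp^2\le r=o(p^2p_0)$, the estimator (8) is therefore optimal up to $o(1/q)$. By (7), tensor SIR has this property exactly when $V_y$ does not depend on $y$. This holds for every binary link with $f_2(t)=f_1(-t)$, such as logistic or probit regression without an intercept.

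The last theorem gives the cost of doing without the tensor linearity condition.

**Theorem 3.** *Under Assumptions 1 and 2,*

$$
\mathcal R^+(r)\ge c\,u^2/r\qquad(1\le r\le u^2).
$$

*If $Cu\max_kp_k\le r\le u^2$, then also $\mathcal R^+(r)\le Cu^2/r$.*

With $r=o(u^2)$, the risk $\mathcal R(r)$ stays bounded while $\mathcal R^+(r)$ diverges. This happens however small the neighborhood on which consistency is required.

## 5. Connections with other results

### 5.1. Optimality in sufficient dimension reduction

Cook and Ni [2], in the spirit of Hansen [6], found an optimal way to combine a given set of inverse moments. Our infimum also runs over the moments themselves. Ma and Zhu [16] studied semiparametric efficiency, and Kapla and Bura [10] obtained likelihood efficiency for tensor predictors in separable exponential families. Minimax rates for SIR with vector predictors are given in [8,14]. These results do not constrain the size of the summary. We know of no earlier bound relating that size to the accuracy of a tensor reduction.

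Proposition 1 shows that estimating a covariance can lower the risk even when the covariance is known. Ma and Zhu [15] studied a related effect for vector predictors. Tensor SIR averages over $q$ columns and so keeps little of this benefit. If every $d_k=1$ and $\Lambda=\lambda$, its risk is $1/\lambda-1/q$. Taking all symmetric matrices in (6) gives $1/\lambda-1$. The ratio is unbounded as $\lambda\to1$, which occurs for a finely sliced linear model with little noise. So the loss that Theorem 1 shows to be unavoidable can be large.

### 5.2. Sketching and linear approximation

Estimation from a fixed list of averages is the setting of compressive learning [5]. That the information in such a list is the squared norm of a projected score is classical; see [20] for a recent use. Steps 1 and 2 in the proof of Lemma 1 build on the dimension argument of Barron [1], as developed in [7,9].

That argument works in one fixed Hilbert space. Here the norm changes with $B$, and $L$ need not be bounded away from zero. A combination of the moments can then be small under $\mathbb P_B$ and very large under a reference law. Steps 3 and 4 deal with this through a positivity argument and a two-sided rescaling. The rescaling is modeled on the normalizations of Tyler [18] and Forster [4].

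## 6. Discussion

The bounds concern moments chosen in advance, as in a single pass through the data or the pooling of sums from several sites. A second pass escapes Theorem 1. Once the $\hat\Gamma_k$ are known, (6) with all symmetric matrices needs only one more $p\times p$ average.

The risk is asymptotic in $n$ at fixed dimensions, and the number of slices is fixed. We do not treat unsliced responses, or say how large $n$ must be for the limit to be accurate. The exact order of $\mathcal R^+(r)$ below the range of Proposition 3 remains open.

## Appendix

Write $v=v_1$, $W=B_1^T\mathbf X$, $\xi=\mathbf X^Tv$ and $Z=B_*^T\xi$. Under $\mathbb P_B$, the vector $\xi\sim N(0,I_q)$ is independent of $(W,Y)$, and $\mathrm E(W\mid Y)=M_YB_*^T$.

For any moment estimator put $\phi=B_1^T\Psi v$. Averaging over $v$ gives

$$
R(\hat P)=\mathrm E_\omega\mathrm E_B\|\phi\|^2 .
$$

If the estimate is the span of a matrix with population value $B_1$ and influence function $\dot B$, then $\phi=\dot B^Tv$.

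**Proof of Proposition 1.** Let $\mathcal T$ be the closed set of tuples $(\theta_1,\dots,\theta_H)$ allowed in (9), with inner product $\sum_y\pi_y\langle\theta_y,\theta_y'\rangle$. The population slice means form a point $\theta^0\in\mathcal T$, with unfoldings $B_1M_yB_*^T$.

By Assumption 2, all points of $\mathcal T$ near $\theta^0$ have joint mode ranks exactly $d_k$. There $\mathcal T$ is a smooth manifold, on which the mode subspaces are smooth functions. Its tangent space is the orthogonal sum of the directions that change the $M_y$ and those that move one $B_k$ orthogonally to itself. A tangent vector $h$ moves $B_1$ according to

$$
\dot B^Tv=\Lambda^{-1}\sum_y\pi_yM_yB_*^Th_{y(1)}^Tv. \tag{A.1}
$$

The right side vanishes on the normal space.

Minimizing (3) projects the sample means onto $\mathcal T$. The derivative of this map is the projection onto the tangent space. Estimating the weights has no first-order effect, because the population residual is zero. The influence function of $\bar x_y$ is $\pi_y^{-1}1\{Y=y\}(x-\theta_y^0)$. Hence $\operatorname{Span}(\hat\Gamma_1)$ has

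$$
\phi_0=\Lambda^{-1}M_YZ,\qquad \mathrm E(\phi_0\phi_0^T)=\Lambda^{-1}.
$$

Let $A=\Pi_{\mathcal A}P_{B_*}$. Since $I_q\in\mathcal A$, we have $\operatorname{tr}\hat A=\operatorname{tr}A=d_*$. Also $\mathrm E(\mathbf XA'\mathbf X^T)=(\operatorname{tr}A')I$ for every $A'$, so estimating $A$ has no first-order effect. Thus (6) has $\phi=\phi_0-d_*^{-1}WA\xi$, and

$$
\mathrm E_B\|\phi\|^2=\operatorname{tr}\Lambda^{-1}-\frac2{d_*}\operatorname{tr}\{\Lambda^{-1}\mathrm E(M_YB_*^TAB_*M_Y^T)\}+\frac d{d_*^2}\|A\|_F^2 .
$$

Replace each $B_k$, $k\ge2$, by $B_kO_k$ with independent uniform orthogonal $O_k$. This leaves $A$ unchanged and averages $B_*^TAB_*$ to

$$
d_*^{-1}\operatorname{tr}(AP_{B_*})I=d_*^{-1}\|A\|_F^2I .
$$

The formula follows. For tensor SIR, $A=(d_*/q)I_q$. ∎

**Proof of Proposition 2.** The span of (8) does not depend on the orthonormal basis $\hat\Gamma_1$, so we choose it smoothly with population value $B_1$. Put $\tilde W=W-M_YB_*^T$.

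The matrix $K_y=(I-P_{\hat\Gamma_1})\hat V_y\tilde B$ has population value zero. Differentiating its three factors gives

$$
\begin{aligned}
\dot K_y^Tv&=-(qI-D_y)\phi_0+\pi_y^{-1}1\{Y=y\}\tilde W\xi+q(\phi_0-q^{-1}W\xi)\\
&=D_y\phi_0-W\xi+\pi_y^{-1}1\{Y=y\}\tilde W\xi .
\end{aligned}
$$

Using $\mathrm ED_Y=\Lambda$ and $\Lambda\phi_0=W\xi-\tilde W\xi$, we find that (8) has

$$
\begin{aligned}
\phi&=\phi_0-q^{-1}W\xi-q^{-1}\sum_y\pi_y(\Lambda^{-1}D_y-I)\dot K_y^Tv\\
&=\{I-q^{-1}\Lambda^{-1}\mathrm E(D_Y^2)\}\phi_0-q^{-1}\Lambda^{-1}D_Y\tilde W\xi .
\end{aligned}
$$

The two terms are uncorrelated because $\mathrm E(\tilde W\mid Y)=0$. The first has mean square $\operatorname{tr}\Lambda^{-1}-2\kappa/q+O(q^{-2})$. Since $\mathrm E(\tilde W\tilde W^T\mid Y)=qI-D_Y$, the second has mean square $\kappa/q+O(q^{-2})$. This proves the proposition.

For the consistency statement that follows it, (2) and sufficiency give $\mathrm E(\mathbf X\mid W,Y)=A_1W$. So the columns of $\mathrm E(\mathbf XA\mathbf X^T)B_1$ and of $V_yB_1$ lie in $\operatorname{Span}(\Gamma_1)$. Hence (6) has population value $\operatorname{Span}(B_1)$, and the population correction in (8) is zero. ∎

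**Proof of Proposition 3.** Take $N=\lfloor r/u\rfloor$ and draw $\Xi$ with independent $N(0,1/N)$ entries. We use the tensor restricted isometry theorem of Rauhut et al. [17]. It states that if

$$
N\ge C(\rho^m+m\rho\max_kp_k)\log m,
$$

then, with probability at least $3/4$,

$$
\tfrac12\|\theta\|^2\le\|\Xi\theta\|^2\le\tfrac32\|\theta\|^2 \tag{A.2}
$$

for all tensors whose mode ranks are at most $\rho$. Take $\rho=2\max_kd_k$. The usual bound on the norm of a Gaussian matrix gives $\|\Xi\|^2\le Cu/N$ with probability at least $3/4$. Fix a matrix with both properties. Then (A.2) applies, slice by slice, to differences of points of $\mathcal T$ and to tangent vectors.

Under a law in $\mathcal F_\delta$, normality shows that the slice means are $\Sigma\theta_y^0$, with $\theta_y^0\in\operatorname{Span}(B_m\otimes\cdots\otimes B_1)$. For small $\delta$, the point $\theta^0$ has joint mode ranks $d_k$, and $\theta\mapsto\Xi\Sigma\theta$ is bi-Lipschitz on $\mathcal T$. So $\theta^0$ is the unique, nondegenerate minimizer of the population version of (9). The implicit function theorem gives the differentiability required in Definition 1.

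At $\Sigma=I$, the influence function $h$ of the minimizer is the tangent vector that minimizes $\|\Xi(\zeta-h)\|$, where

$$
\zeta_y=\pi_y^{-1}1\{Y=y\}(x-\theta_y^0)-(xx^T-I)\theta_y^0 .
$$

By (A.2), the linear map $\zeta\mapsto h$ has norm at most $\sqrt2\|\Xi\|$. Moreover $\operatorname{cov}(\zeta)\preceq CI$, because $\operatorname{cov}(xx^T\theta)=\|\theta\|^2I+\theta\theta^T$. Now (A.1) gives $\mathrm E_B\|\phi\|^2\le C\|\Xi\|^2\le Cu^2/r$. ∎

**Proof of Lemma 1.** We may assume that $u$ exceeds any given constant, since the left side is at most $\mathrm E_BF_\omega^2$. Let $\mathbb Q$ be the law of $z=(x,Y)$ under which $x\sim N(0,I_u)$ and $Y\sim\pi$ are independent. Then $d\mathbb P_B/d\mathbb Q=L\le C$. Unmarked norms and inner products of functions are those of $L^2(\mathbb Q)$.

For a random element $g_\omega$ of a Hilbert space, define

$$
K(g)=\mathrm E_\omega(g_\omega\otimes g_\omega),\qquad \tau(g)=\sup_{\dim V\le r}\mathrm E_\omega\|P_Vg_\omega\|^2 .
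$$

The function $\sqrt\tau$ is subadditive, and

$$
\tau(g)\le\min\{\mathrm E_\omega\|g_\omega\|^2,\ r\|K(g)\|\}. \tag{A.3}
$$

*Step 1: high degrees.* Let $g_\omega=g(U^Tx,Y)$ have only Hermite degrees $\ge l$. We claim that

$$
\|K(g)\|\le C_l\|g\|^2u^{-l/2}. \tag{A.4}
$$

Let $\omega'$ be an independent copy of $\omega$. The cross-covariance of $U^Tx$ and $U'^Tx$ has norm $\varrho=\prod_k\|U_k^TU_k'\|\le1$. Mehler's formula in its singular bases gives $|\langle g_\omega,g_{\omega'}\rangle|\le\varrho^l\|g\|^2$. Each entry of $U_k^TU_k'$ is distributed as a coordinate of a uniform unit vector, so $\mathrm E\varrho^{2l}\le C_lu^{-l}$. The squared Hilbert–Schmidt norm of $K(g)$ equals $\mathrm E\langle g_\omega,g_{\omega'}\rangle^2$, which proves (A.4).

*Step 2: approximation under $\mathbb Q$.* We show that

$$
\tau(LF)\le C\Big\{r/u^2+\sum_{J\in\mathcal J}w_J(r)\Big\}. \tag{A.5}
$$

By (A.3) and (A.4), degrees four and higher contribute at most $Cr/u^2$. For degrees $l=2,3$ we work with coefficient tensors, since the map from these to Hermite polynomials has norm $\sqrt{l!}$. The second-moment operator of a tensor product of independent factors is the tensor product of their operators.

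The coefficient tensor of degree three is a fixed linear combination of products $\bigotimes_k(a_k\otimes b_k\otimes c_k)$, where $a_k,b_k,c_k$ are columns of $U_k$. Let $G$ be a trilinear form on $\mathbb R^{p_k}$. If one column, say $c_k$, differs from the other two, conditioning on those two gives

$$
\mathrm E\,G(a_k,b_k,c_k)^2\le\frac3{p_k}\mathrm E\|G(a_k,\cdot,\cdot)\|_F^2=\frac{3\|G\|_F^2}{p_k^2}.
$$

If all three coincide, $G(a_k,a_k,a_k)$ has mean zero, and its gradient has mean square at most $9\|G\|_F^2/p_k$. The Poincaré inequality on the sphere then bounds its second moment by $9\|G\|_F^2/\{p_k(p_k-1)\}$. So each product has $\|K\|\le Cu^{-2}$, and degree three contributes at most $Cr/u^2$.

The $\mathcal E_J$ component of $A_y$ is a fixed linear combination of Kronecker products with factors

$$
a_kb_k^T-(a_k^Tb_k)I/p_k\quad(k\in J),\qquad (a_k^Tb_k)I/p_k\quad(k\notin J).
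$$

A factor of the second kind has squared norm at most $1/p_k$. A factor of the first kind has norm at most one, and its law is invariant under orthogonal conjugation. Traceless symmetric matrices and skew-symmetric matrices are inequivalent irreducible representations of the orthogonal group, each of dimension at least $p_k^2/4$. By Schur's lemma, such a factor has $\|K\|\le4/p_k^2$.

Each product therefore has squared norm at most $p_J/u$ and $\|K\|\le C/(p_Ju)$. By (A.3) it contributes at most $Cw_J(r)$. Only the components with $J\in\mathcal J$ are present, so (A.5) follows.

*Step 3: nonnegative kernels.* Let $\nu(\omega,z)=\langle a(\omega),b(z)\rangle\ge0$, where $a$ and $b$ take values in the unit ball of a Euclidean space of any dimension. We claim that

$$
\mathrm E_\omega\mathrm E_{\mathbb Q}\nu\le C(\mathrm E_\omega\mathrm E_B\nu+u^{-10}). \tag{A.6}
$$

Draw $\omega$ and $z\sim\mathbb Q$ independently, and let $g(T,Y)=\mathrm E(\nu\mid T,Y)\ge0$. Write $g=g_0+g_1$, where $g_0$ contains the Hermite degrees below $40$. By Cauchy–Schwarz and (A.4),

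$$
\|g_1\|^2=\sum_j\mathrm E_\omega\{a_j(\omega)\langle b_j,g_{1,\omega}\rangle\}\le\|K(g_1)\|^{1/2}\le Cu^{-10}\|g_1\|.
$$

The function $g_0$ lies in a fixed finite-dimensional space. Since $L>0$, the norms $\mathrm E_{\mathbb Q}|g_0|$ and $\mathrm E_{\mathbb Q}(L|g_0|)$ are equivalent on that space. Using $g\ge0$, we get

$$
\mathrm E_{\mathbb Q}g\le C\,\mathrm E_{\mathbb Q}(L|g_0|)+\|g_1\|\le C\,\mathrm E_{\mathbb Q}(Lg)+C\|g_1\|.
$$

This proves (A.6).

*Step 4: rescaling.* Let $\sigma^2=\mathrm E_\omega\mathrm E_B(\Pi_BF_\omega)^2$, which we may take to be positive. Write

$$
h_\omega(z)=\sigma^{-1}\Pi_BF_\omega=a(\omega)^T\psi(z).
$$

The vectors have length at most $Cu^2$. We construct weights $\alpha(z),\beta(\omega)\in[0,1]$ such that $\alpha\psi$ is bounded and

$$
\mathrm E_{\mathbb Q}(1-\alpha)+\mathrm E_\omega(1-\beta)\le Cu^{-4},\qquad \mathrm E_\omega\|\alpha\beta h_\omega\|^2\le C. \tag{A.7}
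$$

First set $a$ and $\psi$ to zero on sets of probability at most $u^{-4}$, chosen so that both become bounded. The final weights are set to zero on these sets. Write the truncated kernel, up to null sets, as $a_0(\omega)^T\psi_0(z)$ with bounded vectors of the smallest possible length. If this length is zero, take the weights to be one elsewhere. Otherwise neither vector lies almost surely in a proper subspace.

With $\varepsilon=u^{-5}$, consider

$$
\mathrm E_{\mathbb Q}\log(1+\psi_0^TG\psi_0)+\mathrm E_\omega\log(1+\varepsilon^2a_0^TG^{-1}a_0),\qquad G\succ0 .
$$

This function tends to infinity when an eigenvalue of $G$ tends to zero or infinity, so it has a minimizer $G$. Put

$$
\tilde\psi=G^{1/2}\psi_0,\quad \tilde a=\varepsilon G^{-1/2}a_0,\quad \alpha=(1+\|\tilde\psi\|^2)^{-1},\quad\beta=(1+\|\tilde a\|^2)^{-1}.
$$

Stationarity gives

$$
\mathrm E_{\mathbb Q}(\alpha\tilde\psi\tilde\psi^T)=\mathrm E_\omega(\beta\tilde a\tilde a^T)=:\Theta,\qquad \operatorname{tr}\Theta=\mathrm E_{\mathbb Q}(1-\alpha)=\mathrm E_\omega(1-\beta).
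$$

The kernel

$$
\nu=\varepsilon^2\alpha\beta(a_0^T\psi_0)^2=\langle\beta\tilde a\tilde a^T,\alpha\tilde\psi\tilde\psi^T\rangle
$$

satisfies the conditions of Step 3, and $\mathrm E_\omega\mathrm E_B\nu\le\varepsilon^2$. Hence

$$
\operatorname{tr}\Theta^2=\mathrm E_\omega\mathrm E_{\mathbb Q}\nu\le C\varepsilon^2 .
$$

This gives the second bound in (A.7). It also gives $\operatorname{tr}\Theta\le(Cu^2\operatorname{tr}\Theta^2)^{1/2}\le Cu^{-4}$, and hence the first.

*Step 5: conclusion.* We have

$$
\sigma=\mathrm E_\omega\langle\alpha\beta h_\omega,(LF)_\omega\rangle+\mathrm E_\omega\mathrm E_B\{(1-\alpha\beta)h_\omega F_\omega\}.
$$

By Hölder's inequality, (A.7) and $L\le C$, the second term is at most $C/u$.

Let $\mathcal V$ be the span of the coordinates of $\psi$, and let $\mathcal V_1$ be the subspace of functions that are affine in $x$ on each slice. In $L^2(\mathbb Q)$ there is an orthogonal decomposition $\alpha\mathcal V=\alpha\mathcal V_1\oplus V$ with $\dim V\le r$.

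Every $g\in\mathcal V_1$ satisfies $\|g\|_{L^4(\mathbb Q)}\le C\|g\|$, so $\|(1-\alpha)g\|\le C\|g\|/u$. In particular $\|g\|\le2\|\alpha g\|$ for large $u$. Since $(LF)_\omega$ is orthogonal to $\mathcal V_1$,

$$
|\langle\alpha g,(LF)_\omega\rangle|=|\langle(1-\alpha)g,(LF)_\omega\rangle|\le C\|\alpha g\|/u .
$$

As $\alpha\beta h_\omega\in\alpha\mathcal V$, the second bound in (A.7) now gives $\sigma\le C\{\tau(LF)^{1/2}+u^{-1}\}$. Together with (A.5), this proves the lemma. ∎

**Proof of Theorems 1–3.** Gaussian integration by parts gives

$$
\mathrm E(S\mid Y)=M_Y,\qquad \mathrm E\{\operatorname{vec}(S-T)\operatorname{vec}(T)^T\mid Y\}=-I. \tag{A.8}
$$

We also use the identity $b^T\mathbf XA\mathbf X^Tv=x^T(A\otimes bv^T)x$.

*The information inequality.* Let $\mathcal N$ be a traceless linear map on $p\times q$ matrices. Consider the law of $(e^{-\theta\mathcal N}\mathbf X,Y)$ when $(\mathbf X,Y)\sim\mathbb P_B$. Its density is $g_\theta(\mathbf X,y)=g_0(e^{\theta\mathcal N}\mathbf X,y)$, and its score at zero is

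$$
\langle S,B_1^T(\mathcal N\mathbf X)B_*\rangle-\langle\mathbf X,\mathcal N\mathbf X\rangle. \tag{A.9}
$$

The root density is continuously differentiable in $\theta$, and the Fisher information is finite and constant along the path. These properties imply differentiability in quadratic mean [19, Lemma 7.6].

Suppose that the path stays, for small $\theta$, in the model for which the estimator is consistent. Then $\psi\sqrt{g_\theta}$ is bounded in $L^2$ and converges pointwise, hence weakly. Factoring $g_\theta-g_0$ as a difference of squares shows that the derivative of $\mathrm E_\theta\psi$ is the covariance of $\psi$ with the score.

In both families of paths below, indexed by $a\in\mathbb R^d$, the basis $B_1$ moves with velocity $va^T$ and the score has the form $a^Ts$. Differentiating the consistency identity in Definition 1 gives $\mathrm E_B(\phi s^T)=I_d$. The coordinates of $\phi$ lie in the span of $\psi$, so $s$ may be replaced by $\Pi_Bs$. The matrix Cauchy–Schwarz inequality and Jensen's inequality yield

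$$
R(\hat P)\ge\operatorname{tr}\mathcal I^{-1},\qquad \mathcal I=\mathrm E_\omega\mathrm E_B\{(\Pi_Bs)(\Pi_Bs)^T\}. \tag{A.10}
$$

*Theorem 1.* Take the rotation $\mathcal N\mathbf X=(B_1av^T-va^TB_1^T)\mathbf X$. The path stays in $\mathcal F_0$, and (A.9) gives

$$
s=SZ=M_YZ+F,\qquad F=(S-M_Y)Z .
$$

The coordinates of $M_YZ$ lie in the span of $\psi$, and by (A.8) they are orthogonal to those of $F$. Thus $\mathcal I=\Lambda+\mathrm E_\omega\mathrm E_B\{(\Pi_BF)(\Pi_BF)^T\}$. Convexity of the trace of the inverse gives

$$
R(\hat P)\ge\operatorname{tr}\Lambda^{-1}-\mathrm E_\omega\mathrm E_B\|\Lambda^{-1}\Pi_BF\|^2. \tag{A.11}
$$

By (A.8), the Hermite expansion of the $i$-th coordinate of $LF$ starts with

$$
\sum_{j,i',j'}\{\operatorname{cov}(T_{ij},T_{i'j'}\mid Y)-\delta_{ii'}\delta_{jj'}\}\,T_{i'j'}Z_j . \tag{A.12}
$$

The matrix of $T_{i'j'}Z_j$ has first-mode factor $b_{i'}v^T$, where $b_{i'}$ is a column of $B_1$. This factor is traceless. Lemma 1 with $\mathcal J=\{J:1\in J\}$ therefore bounds the last term of (A.11) by $Cw(r)$. Here we used $w_{\mathcal M}(r)=r/u^2$.

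For the upper bound, let $J$ attain the maximum in (1). If $J=\{1\}$ or $r<2p^2$, then $w_J(r)\le2/q$ and tensor SIR suffices.

Otherwise consider the span of the $q\times q$ Kronecker products with traceless symmetric factors in the modes $J\setminus\{1\}$ and identities elsewhere. Its dimension is at most $(p_J/p)^2$. The projection of $P_{B_*}$ onto it has squared norm

$$
\prod_{k\in J\setminus\{1\}}d_k(1-d_k/p_k)\prod_{k\notin J}d_k^2/p_k\ \ge\ 2^{-m}p_J/u .
$$

From an orthonormal basis of this space, keep the $\lfloor r/p^2\rfloor-1\ge r/(3p^2)$ elements with the largest mean squared coefficients, or all of them if there are fewer. Let $\mathcal A$ be their span together with $I_q$. It captures on average at least the fraction $\min\{1,r/(3p_J^2)\}$ of the squared norm above. Proposition 1 gives a gain of at least $cw_J(r)$.

The last assertion of the theorem follows from $r/u^2\le w(r)\le\sqrt r/u$.

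*Theorem 2.* Put $\eta=r/(p^2p_0)$, so that $1/q\le1/p_0\le\eta\le1$. Proposition 2 gives the upper bound on $\mathcal R(r)$.

For the lower bound, let $v_*=v_m\otimes\cdots\otimes v_2$ and $G=-D_YWv_*v_*^T\xi$. Each coordinate of $G$ is a combination of products of two distinct entries of $U^Tx$ outside $T$. So the Hermite expansion of $LG$ starts with $G$.

The $\mathcal E_{\{1\}}$ component of a matrix $A\otimes b_{i'}v^T$ is $q^{-1}(\operatorname{tr}A)I_q\otimes b_{i'}v^T$. Collect the terms with a given $i'$ in (A.12), and likewise in $G_i$. In both cases the trace is $-(D_Y)_{ii'}$, so these components cancel in $L(F-G)$. Lemma 1 with $\mathcal J=\{J:J\supsetneq\{1\}\}$ gives

$$
\mathrm E_\omega\mathrm E_B\|\Pi_B(F-G)\|^2\le\frac{Cr}{p\,p_0u}=\frac{C\eta}q .
$$

Neither $\Pi_B$ nor $F$ depends on $v_2,\dots,v_m$. By Jensen's inequality, the same bound holds when $G$ is replaced by its average over these vectors,

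$$
\bar G=-\frac1{q'}D_YW\Big\{\bigotimes_{k=m}^2(I-P_{B_k})\Big\}\xi,\qquad q'=\prod_{k\ge2}(p_k-d_k).
$$

The Gaussian coordinates in $\bar G$ are independent of $Y$, so $\mathrm E_B\|\Lambda^{-1}\bar G\|^2=\kappa/q'$. Since $q/q'\le1+C/p_0$, the triangle inequality gives

$$
\mathrm E_\omega\mathrm E_B\|\Lambda^{-1}\Pi_BF\|^2\le\big(\sqrt{\kappa/q'}+C\sqrt{\eta/q}\big)^2\le\frac{\kappa+C\sqrt\eta}q .
$$

Now apply (A.11).

*Theorem 3.* The upper bound is Proposition 3. For the lower bound, take the shear

$$
\mathcal N\mathbf X=B_1av^T\mathbf X\tilde P,\qquad \tilde P=\bigotimes_{k=m}^2(P_{B_k}-d_kv_kv_k^T).
$$

Here $\mathcal N^2=0$ and $\tilde PB_*=B_*$. The new predictor $\mathbf X^\theta=\mathbf X-\theta\mathcal N\mathbf X$ is normal, and

$$
T=(B_1+\theta va^T)^T\mathbf X^\theta B_* .
$$

So for every $\delta>0$ the path lies in $\mathcal F_\delta$ when $\theta$ is small. By (A.9),

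$$
s=SZ-W\tilde P\xi=(S-T)Z-W(\tilde P-P_{B_*})\xi .
$$

By (A.8), the Hermite expansion of $L(S-T)Z$ starts with $-TZ=-WP_{B_*}\xi$. The last term of $s$ is a combination of products of two distinct entries of $U^Tx$ outside $T$. Multiplying it by $L$ adds only terms of degree three or more.

Hence the expansion of $Ls$ starts with $-W\tilde P\xi$. Its $i$-th coordinate has matrix $-\tilde P\otimes b_iv^T$, which is traceless in every mode. Lemma 1 with $\mathcal J=\{\mathcal M\}$ gives $\operatorname{tr}\mathcal I\le Cr/u^2$. By (A.10),

$$
R(\hat P)\ge d^2/\operatorname{tr}\mathcal I\ge cu^2/r .\qquad ∎
$$
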